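\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Cost of Normal Mixture Priors in Sequential Experiments with Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Web experiments are often monitored with the mixture sequential probability ratio test, which rejects when an averaged likelihood ratio exceeds $1/\alpha$. Fellows (2017) proposed averaging over a mixture of $r$ normal distributions, which keeps the statistic in closed form for any number $m$ of arms. We determine how large $r$ has to be, for normal outcomes with known common variance and equal allocation. The components may have arbitrary means and covariances.

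For alternatives that are detectable in $n$ rounds, and for large $r\ge\max(m,n)$, the restriction to $r$ components delays detection by a worst case factor of order $\max(1,\sqrt m/\log r)$. For sparse effects of fixed size and random sign, present in a fraction $m^{-\beta}$ of the arms with $1/2<\beta<1$, we find the exact leading constant of the detection time as $m\to\infty$ for every budget $r=\exp(m^\gamma)$. No mixture improves on the Bonferroni constant unless $\gamma>(1-\sqrt{1-\beta})^2$. For $\beta<3/4$, the optimal constant is reached if and only if $\gamma\ge1-\beta$.
\end{abstract}

\section{Introduction}

An online experiment may compare a large number of headlines, layouts or advertisements at once, and its results are usually inspected while the data are still arriving. The mixture sequential probability ratio test (mSPRT) suits this setting. It averages the likelihood ratio over a prior for the effects and stops when the average exceeds $1/\alpha$. Every prior gives a valid test, and the choice of prior determines how soon a real effect is found.

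The average must be recomputed at each look. To avoid numerical integration, \citet[Section 4]{fellows} takes the prior to be a mixture of $r$ multivariate normal distributions, and suggests that a few components will represent most priors adequately. The same paper develops $m$-sample tests to which these priors apply. It leaves open how $r$ must grow with $m$, and what is lost when $r$ is too small.

We answer both questions for normal outcomes with known common variance and equal allocation. In this model the normal likelihood is exact, so any loss is due to the prior alone. The lower bounds concern the power of the test with its usual threshold $1/\alpha$. They hold for all weights, means and covariances, whether or not the mixture resembles the true distribution of the effects.

The first answer is for arbitrary effects. Suppose that their distribution can be told from the null, with small error, after $n$ rounds. Once $r$ exceeds a constant, some $r$-component mixture rejects with high probability within order $n\max(1,\sqrt m/\log r)$ rounds. If $r\ge\max(m,n)$ and $\sqrt m/\log r$ exceeds a constant, there is such a distribution against which every $r$-component mixture has power barely above $\alpha$ until a time of this order. Keeping the delay bounded for all distributions therefore takes $\exp(\Theta(\sqrt m))$ components.

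The second answer, which is our main result, is for sparse effects. Let each arm independently have an effect $\pm\delta$ with probability $m^{-\beta}$, where $\delta>0$ and $\beta\in(1/2,1)$ are fixed and $m\to\infty$. With $\exp(m^\gamma)$ components, the best detection time is asymptotic to $2\rho(\beta,\gamma)\delta^{-2}\log m$, where $\rho(\beta,\gamma)$ is the explicit function (\ref{eq:rho}). As $\gamma$ grows, this function first stays at the constant of the Bonferroni test and then, if $\beta<3/4$, falls to the optimal constant. For example, at $\beta=0.51$ every mixture with at most $\exp(m^{0.09})$ components asymptotically needs nine times as much data as the best test.

Section 2 fixes the model and reviews earlier work. Section 3 treats arbitrary effects. Section 4 shows that a mixture with $r$ components can place large effects on only about $\log r$ arms. Section 5 uses this to find the boundary for sparse effects, and Section 6 discusses the scope of the results.

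\section{Preliminaries: Mixture Tests for $m$ Arms}

In each round we observe one outcome from each of $m\ge2$ arms. The rounds are independent $N(\theta,I_m)$ vectors, and $S_n$ is the sum of the first $n$. The null hypothesis is $\theta_1=\dots=\theta_m$. For a probability distribution $g$ on $\mathbb R^m$ and $\alpha\in(0,1)$, the mSPRT of \citet{robbins} is given by
$$
L_n(u)=e^{\langle u,S_n\rangle-n|u|^2/2},\qquad
\Lambda_n^g=\int L_n(u)\,g(du),\qquad
\tau_g=\inf\{n\ge1:\Lambda^g_n>1/\alpha\}.
$$
Under $P_0$, the law with $\theta=0$, the process $\Lambda_n^g$ is a mean one martingale. Ville's inequality gives $P_0(\sup_n\Lambda_n^g\ge t)\le1/t$.

\begin{definition}
Let $\mathcal G_r$ be the set of priors $\sum_{j=1}^r w_jN(\mu_j,\Upsilon_j)$ on $\mathbb R^m$, where the $\Upsilon_j$ are positive semidefinite. Let $\Pi$ be the orthogonal projection onto $\{u:\sum_iu_i=0\}$. A prior supported on this subspace is a contrast prior.
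\end{definition}

For a contrast prior, $\Lambda_n^g$ depends only on $\Pi S_n$, so the test has level $\alpha$ whatever the common mean. These are the $m$-sample tests of mean differences in \citet{fellows}, with the variance known. Indeed, let $\Delta$ be the matrix that takes differences from the first arm. Since $\Delta^T(\Delta\Delta^T)^{-1}\Delta=\Pi$, the normal densities satisfy
$$
\frac{\phi(\Delta S_n/n\mid\Delta u,\ n^{-1}\Delta\Delta^T)}{\phi(\Delta S_n/n\mid0,\ n^{-1}\Delta\Delta^T)}=L_n(u)\qquad\text{whenever }\Pi u=u.
$$
Our constructions use contrast priors. Our lower bounds cover all of $\mathcal G_r$, and so apply even if the baseline is known to be zero.

We measure power under $P_\pi=\int P_\theta\,\pi(d\theta)$, where $\pi$ is the true distribution of the effects. By Fatou's lemma, $P_\pi(\tau_g\le N)$ is lower semicontinuous in the parameters of $g$. The point masses in our constructions may therefore be replaced by narrow normal densities on the contrast space, at arbitrarily small cost in power.

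\begin{definition}
The overlap of $\pi$ with the null after $n$ rounds is $\omega_n(\pi)=E_0\min(1,\Lambda_n^\pi)$.
\end{definition}

The overlap is the smallest sum of the two error probabilities in testing $P_0$ against $P_\pi$ from $n$ rounds. When it is small, the mSPRT that uses $\pi$ itself stops in time, because
\begin{equation}\label{eq:oracle}
P_\pi(\tau_\pi>n)\le E_0[\Lambda_n^\pi;\ \Lambda_n^\pi\le1/\alpha]\le\omega_n(\pi)/\alpha.
\end{equation}

The choice of prior has been studied by \citet{johari}, who tune a single normal distribution, and by \citet{fellouris}, who choose the weights on a given finite set of alternatives. \citet{ma} find how many atoms are needed to approximate a normal location mixture in one dimension. In high dimension, \citet{de} show that $2^{\Theta(\sqrt m)}$ halfspaces are needed and suffice to approximate a ball to small constant error in Gaussian measure. That example is no obstacle here, since one normal component already has a ball as its acceptance region.

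For sparse effects, \citet{ingster} found the optimal detection boundary at a fixed sample size, and \citet{donoho} compared it with the boundary of the Bonferroni test. \citet{perez} study anytime-valid tests of sparse alternatives. These results do not limit the number of components in the prior, and we know of no earlier bound on the power of an $r$-component mSPRT in growing dimension.

Throughout, $G$ is a standard normal variable and $\bar\Phi(t)=P(G>t)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\section{Arbitrary Distributions of Effects}

The lower bound is a counting argument. A random finite set of effects can be small enough to be detected quickly, yet large enough that every member of $\mathcal G_r$ treats it as a spherical normal distribution. \citet{de} use learning theory in a similar spirit for intersections of halfspaces.

\begin{theorem}\label{the:worst}
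For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $\alpha\in(0,1)$, and let the positive integers $r,n,N$ satisfy
$$
r\ge\max(m,n),\qquad n\le N\le\frac{c\,n\sqrt m}{\log r}.
$$
Then there is a contrast prior $\pi$ with $\omega_n(\pi)\le\epsilon$ such that $P_\pi(\tau_g\le N)\le\alpha+\epsilon$ for every $g\in\mathcal G_r$.
\end{theorem}
\textbf{Proof:}
Put $\sigma^2=\epsilon/(4N\sqrt m)$ and $\nu=N(0,\sigma^2\Pi)$. On the first $N$ rounds, the Kullback--Leibler divergence of $P_\nu$ from $P_0$ is
$$
\frac{m-1}2\big(N\sigma^2-\log(1+N\sigma^2)\big)\le\frac{\epsilon^2}{64}.
$$
By Pinsker's inequality their total variation distance is at most $\epsilon/8$.

By semicontinuity it suffices to treat a countable dense set of parameters, so the suprema below are measurable. Write $g=\sum_jw_jg_j$ and $Q=\lceil8r/\epsilon\rceil$. Let $A_g$ be the event that, for some $t\le N$, at least $Q-r$ of the inequalities
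\begin{equation}\label{eq:quad}
w_j\Lambda_t^{g_j}>\frac k{\alpha Q},\qquad 1\le j\le r,\quad1\le k\le Q,
\end{equation}
hold. For each $j$, the number that hold lies between $\min(Q,\alpha Qw_j\Lambda_t^{g_j}-1)$ and $\alpha Qw_j\Lambda_t^{g_j}$. Hence
$$
\{\tau_g\le N\}\subset A_g\subset\Big\{\max_{t\le N}\Lambda_t^g\ge(1-\epsilon/8)/\alpha\Big\}.
$$
Ville's inequality gives $P_0(A_g)\le\alpha+\epsilon/4$, and so $P_\nu(A_g)\le\alpha+\epsilon/2$.

Draw $\theta^1,\dots,\theta^M$ independently from $\nu$, and let $\pi$ be their empirical distribution. For each of them draw one data set of $N$ rounds. These data sets are independent with law $P_\nu$, and given $\theta^1,\dots,\theta^M$ their empirical measure has mean $P_\pi$.

Each inequality (\ref{eq:quad}) says that a quadratic polynomial in $S_t$ is positive, and such sets have VC dimension at most $(m+1)^2$. The event $A_g$ is a fixed Boolean function of $NrQ$ of them. By Sauer's lemma, the events $A_g$ pick out at most $(M+1)^V$ subsets of any $M$ data sets, where $V=(m+1)^2NrQ$. If $c\le1/2$ then $N\le r^2$ and $V\le36r^6/\epsilon$.

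The Vapnik--Chervonenkis inequality \citep[Theorem 3.1]{devroye} bounds the expected uniform deviation of an empirical measure by $2\sqrt{\log(2\mathcal S)/M}$, for a class that picks out at most $\mathcal S$ subsets. Together with Jensen's inequality it gives
$$
E\sup_g|P_\pi(A_g)-P_\nu(A_g)|\le2\sqrt{\frac{\log2+V\log(M+1)}M}\le\frac\epsilon6,
$$
on taking $M=r^{C}$ for an integer $C$ that depends only on $\epsilon$.

For the overlap, $\omega_n(\pi)\le E_0\sqrt{\Lambda_n^\pi}\le M^{-1/2}\sum_ke^{-n|\theta^k|^2/8}$. Since $n\sigma^2\le1$,
$$
E\,\omega_n(\pi)\le\sqrt M\,(1+n\sigma^2/4)^{-(m-1)/2}\le\sqrt M\,e^{-mn\sigma^2/20}\le r^{C/2-\epsilon/(80c)}.
$$
This is at most $\epsilon/3$ when $c$ is small. By Markov's inequality, some realization of $\pi$ has both $\omega_n(\pi)\le\epsilon$ and $\sup_g|P_\pi(A_g)-P_\nu(A_g)|\le\epsilon/2$.
$\blacksquare$

\medskip
The matching construction uses one spherical component for large effects and a random sample from $\pi$ for small ones. The sample is analyzed by the soft covering argument of \citet{wyner} and \citet{han}.

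\begin{theorem}\label{the:universal}
For $\alpha,\epsilon\in(0,1)$ there is $C$ with the following property. Let $\pi$ be any contrast prior, $r\ge C$, and $N\ge n\max(1,C\sqrt m/\log r)$. Then some contrast prior $g\in\mathcal G_r$ satisfies
$$
P_\pi(\tau_g>N)\le\epsilon+4\omega_n(\pi)/\alpha.
$$
\end{theorem}
\textbf{Proof:}
Let $M=r-1$ and $\zeta=m^{-1/2}$. Draw $u^1,\dots,u^M$ from $\pi$, independently of each other and of the experiment. Give weight $1/2$ to $g_0=N(0,\zeta\Pi/N)$ and weight $1/(2M)$ to each $u^k$. It is enough to prove the bound on average over this draw. Let $\mathcal B=\{u:n|u|^2\le\frac14\log M\}$.

Suppose that $\theta\notin\mathcal B$. Then $t=N|\theta|^2\ge C\sqrt m/8$. The variable $W=|\Pi S_N|^2/N-(m-1)$ has mean $t$ and variance at most $2m+4t$. For large $C$, Chebyshev's inequality gives $W\ge t/2$ with probability at least $1-\epsilon/2$. On that event
$$
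\log\Lambda_N^{g_0}=\frac{\zeta W}{2(1+\zeta)}-\frac{m-1}2\Big(\log(1+\zeta)-\frac\zeta{1+\zeta}\Big)\ge\frac C{64}-\frac12>\log\frac2\alpha,
$$
so $\tau_g\le N$.

For $\theta\in\mathcal B$, Markov's inequality gives $P_\theta(L_n(\theta)>\sqrt M)\le e^{n|\theta|^2}/\sqrt M\le M^{-1/4}$. Put
$$
L'(u)=L_n(u)\one\{u\in\mathcal B,\ L_n(u)\le\sqrt M\},\qquad
\Lambda'=\int L'\,d\pi,\qquad\hat\Lambda=\frac1M\sum_kL'(u^k).
$$
Given the data, $\hat\Lambda$ has mean $\Lambda'\le\Lambda_n^\pi$ and variance at most $\Lambda'/\sqrt M$. A change of measure and Chebyshev's inequality give
\begin{align*}
P_\pi\big(\theta\in\mathcal B,\ L_n(\theta)\le\sqrt M,\ \hat\Lambda\le2/\alpha\big)
&=E_0[\Lambda';\ \hat\Lambda\le2/\alpha]\\
&\le E_0[\Lambda';\ \Lambda'\le4/\alpha]+E_0[\Lambda';\ \hat\Lambda\le\Lambda'/2]\\
&\le4\omega_n(\pi)/\alpha+4/\sqrt M.
\end{align*}
If $\hat\Lambda>2/\alpha$ then $\tau_g\le n$. Finally, $5M^{-1/4}\le\epsilon/2$ when $C$ is large.
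$\blacksquare$

\medskip
When $\log r\ge C\sqrt m$, Theorem \ref{the:universal} nearly recovers (\ref{eq:oracle}) with no delay. When $\log r$ is a small multiple of $\sqrt m$ and $m$ is large, Theorem \ref{the:worst} gives a delay by any prescribed factor. Its example is random, however, and one might hope that natural distributions of effects are easier. The next two sections treat a natural one.

\section{The Reach of a Normal Component}

A normal component with a large covariance puts mass on vectors with many large coordinates. We show that these vectors contribute almost nothing to the statistic when the true effects are sparse. Define
$$
F(v)=\Big(\sum_i(|v_i|-1)_+^2\Big)^{1/2}.
$$
This is the distance from $v$ to the cube $[-1,1]^m$. It is $1$-Lipschitz, and at most $F(v)^2$ coordinates of $v$ exceed $2$ in absolute value.

We use the Hanson--Wright inequality \citep{rudelson} in the following form. Let $Z$ have independent centered coordinates whose subgaussian norms are bounded by an absolute constant. Then for every matrix $A$ and $x>0$,
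$$
P\Big(|Z^TAZ-EZ^TAZ|>C\big(\|A\|_F\sqrt x+\|A\|x\big)\Big)\le2e^{-x}.
$$

\begin{theorem}\label{the:reach}
Let $Z\sim N(\vartheta,I_m)$ given $\vartheta$, where the $\vartheta_i$ are independent, equal to $\pm a$ with probability $p/2$ each, and zero otherwise. Suppose that $pe^{a^2/2}\le1$ and $pa^2\sqrt m\le1$. There is an absolute constant $C_0$ such that, for every normal distribution $\nu$ on $\mathbb R^m$ and every $x\ge1$, with probability at least $1-5e^{-x}$,
$$
\int_{F(v)^2>C_0x}e^{\langle v,Z\rangle-|v|^2/2}\,\nu(dv)\le e^{-x}.
$$
\end{theorem}
\textbf{Proof:}
All constants in this proof are absolute. Let $\nu=N(\mu,\Upsilon)$, and put
$$
B=\Upsilon(I+\Upsilon)^{-1},\qquad b=(I-B)\mu,\qquad d^2=|b|^2+\|B\|_F^2.
$$
The eigenvalues of $B$ lie in $[0,1)$. The measure $e^{\langle v,Z\rangle-|v|^2/2}\nu(dv)$ equals $\ell$ times the posterior distribution $N(b+BZ,B)$, where
\begin{align*}
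\log\ell&=\tfrac12Z^TBZ+\langle b,Z\rangle-\tfrac12\langle b,\mu\rangle+\tfrac12\log\det(I-B)\\
&\le\tfrac12(Z^TBZ-\tr B)+\langle b,Z\rangle-d^2/4.
\end{align*}
Here we used $\langle b,\mu\rangle\ge|b|^2$ and $\log(1-t)\le-t-t^2/2$.

Since $Ee^{\vartheta_i^2/2}\le2$, the $Z_i$ have bounded subgaussian norm. Also $EZ^TBZ-\tr B=pa^2\tr B\le d$ and $E|BZ|^2\le2d^2$. Apply the Hanson--Wright inequality to $B$ and $B^2$, and the subgaussian tail bound to $\langle b,Z\rangle$. With probability at least $1-5e^{-x}$,
$$
\log\ell\le C(d\sqrt x+x)-d^2/4\le C_1x-d^2/8,\qquad|b+BZ|\le C(d+\sqrt x).
$$

Fix such a $Z$. A posterior draw is $v=b+BZ+B^{1/2}G'$ with $G'\sim N(0,I_m)$. From $(|t|-1)_+\le t^2/4$ we get $EF(B^{1/2}G')^2\le\frac3{16}\sum_iB_{ii}^2\le d^2$. Gaussian concentration for $1$-Lipschitz functions now shows that, for some $C_2\ge1$ and all $t\ge0$, the posterior probability of $F(v)>C_2(d+\sqrt x)+t$ is at most $e^{-t^2/2}$.

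Take $\kappa^2=8(C_1+1)$ and $C_0=16C_2^2\kappa^2$. If $d>\kappa\sqrt x$, then already $\ell\le e^{-x}$. Otherwise the posterior probability of $F(v)>\sqrt{C_0x}$ is at most $e^{-2\kappa^2x}$, and the integral is at most $e^{(C_1-2\kappa^2)x}\le e^{-x}$.
$\blacksquare$

\medskip
Taking $x$ of order $\log r$ covers all components at once. In effect, the mixture can then use only vectors with $O(\log r)$ large coordinates.

\section{Application to Sparse Effects}

Fix $\delta>0$ and $\beta\in(1/2,1)$. From now on $\pi$ is the distribution under which the $\theta_i$ are independent, equal to $\pm\delta$ with probability $p/2$ each, and zero otherwise, where $p=m^{-\beta}$. Limits are taken as $m\to\infty$. Put
$$
\lambda=\sqrt{2\log m},\qquad N_\rho=\lfloor2\rho\,\delta^{-2}\log m\rfloor,\qquad\xi=\sqrt{1-\beta},\qquad\rho_B=(1-\xi)^2.
$$
After $N_\rho$ rounds an affected arm is shifted by about $\sqrt\rho\,\lambda$ standard errors.

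The Bonferroni test, which looks at the most extreme arm, has detection boundary $\rho=\rho_B$. The optimal boundary is $\beta-1/2$ for $\beta<3/4$, and $\rho_B$ otherwise \citep{ingster,donoho}. This boundary is usually stated for positive shifts. Random sign changes turn that model into ours and preserve $P_0$, so no test does better here.

\subsection{The Boundary}

Let $\gamma>0$. If $\beta\ge3/4$, set $\rho(\beta,\gamma)=\rho_B$. If $\beta<3/4$, set
\begin{equation}\label{eq:rho}
\rho(\beta,\gamma)=
\begin{cases}
\rho_B,&\gamma\le\rho_B,\\[4pt]
\dfrac{(\beta-\gamma)^2}{4(1-\sqrt\gamma)^2},&\rho_B\le\gamma\le1/4,\\[10pt]
\dfrac{(\beta-\gamma)^2}{2(1-2\gamma)},&1/4\le\gamma\le1-\beta,\\[10pt]
\beta-1/2,&\gamma\ge1-\beta.
\end{cases}
\end{equation}
The proofs use a variational form of this function. Define
$$
\Gamma(y)=\begin{cases}1/2-y^2,&0\le y\le1/2,\\(1-y)_+^2,&y\ge1/2,\end{cases}
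\qquad
f(y)=\frac{\beta-\min(\gamma,\Gamma(y))+(y-\xi)_+^2}{2y}.
$$

To interpret $f$, consider a prior that predicts shifts of $y\lambda$ standard errors in $m^\eta$ arms. Theorem \ref{the:reach} limits $\eta$ to $\gamma$. If $\eta>\Gamma(y)$, the prior predicts an excess of large outcomes whose absence is visible in the data. Subject to these two limits, it profits from the true effects when $\eta-\beta+2\sqrt\rho\,y-(y-\xi)_+^2>0$. The best choice of $\eta$ gives the condition $\sqrt\rho>f(y)$.

\begin{lemma}\label{lem:var}
We have $\min_{y>0}f(y)=\sqrt{\rho(\beta,\gamma)}\le\sqrt{\rho_B}$. If the inequality is strict, the minimum is attained at some $y<\xi$ with $0<\Gamma(y)\le\gamma$.
\end{lemma}
\textbf{Proof:}
For all $y$ we have $\Gamma(y)\le(1-y)^2$ and $\beta-(1-y)^2+(y-\xi)^2=2y(1-\xi)$. Hence $f(y)\ge1-\xi$ for $y\ge\xi$, with equality at $y=1$.

Let $y_\gamma$ solve $\Gamma(y)=\gamma$, with $y_\gamma=0$ if $\gamma\ge1/2$. On $(0,\xi]$, the function $f$ equals the decreasing function $(\beta-\gamma)/(2y)$ to the left of $y_\gamma$. To the right it equals $f_0(y)=(\beta-\Gamma(y))/(2y)$. With $y_*=\sqrt{\beta-1/2}$,
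$$
f_0(y)=\frac{y_*^2+y^2}{2y}\quad(y\le1/2),\qquad f_0(y)=1-\frac{\xi^2+y^2}{2y}\quad(1/2\le y\le1).
$$
If $\beta\ge3/4$ then $\xi\le1/2\le y_*$, so $f$ decreases on $(0,\xi]$ and its overall minimum is $1-\xi$. The same holds if $\beta<3/4$ and $y_\gamma\ge\xi$, that is, $\gamma\le\rho_B$.

In the remaining case $f_0$ decreases on $(0,y_*]$, and increases strictly on $[y_*,\xi]$ from $y_*$ to $1-\xi$. The minimum of $f$ is then at $\max(y_\gamma,y_*)<\xi$. Now use $\Gamma(y_*)=1-\beta$, together with $y_\gamma=1-\sqrt\gamma$ for $\gamma\le1/4$ and $y_\gamma=\sqrt{1/2-\gamma}$ for $1/4\le\gamma\le1/2$.
$\blacksquare$

\subsection{The Lower Bound}

We first construct a function that penalizes a prior for predicting shifts that are absent.

\begin{lemma}\label{lem:pen}
For large $m$ there is $h:\mathbb R\to[-1/2,1/2]$ with $Eh(G)=0$ and $mEh(G)^2\le1$ such that, uniformly in $v\in\mathbb R$,
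$$
\bar h(v):=Eh(v+G)\ge m^{-\Gamma(|v|/\lambda)-o(1)}\min(v^2,1).
$$
\end{lemma}
\textbf{Proof:}
Set
$$
h(z)=\frac1{2\lambda\sqrt m}\sum_{k=1}^{\lfloor\lambda\rfloor}e^{k^2/4}\big(\one\{|z|>k\}-P(|G|>k)\big).
$$
The bound on $|h|$ follows from $e^{\lambda^2/4}=\sqrt m$. The bound on $Eh(G)^2$ follows from Minkowski's inequality and $P(|G|>k)\le e^{-k^2/2}$.

Each difference $q_k(v)=P(|v+G|>k)-P(|G|>k)$ is nonnegative, so $\bar h$ is bounded below by any one term of its sum. For $|v|\le2$, use $k=1$ and $q_1(v)\ge cv^2$. This suffices because $\Gamma(|v|/\lambda)=1/2-o(1)$ in that range.

For $|v|>2$, note that $\bar\Phi(k)\le\frac14\bar\Phi(k-2)$ for $k\ge1$. This holds at $k=1$, and the ratio decreases in $k$ by log-concavity. Hence $q_k(v)\ge\frac12\bar\Phi(k-|v|)$. Put $y=|v|/\lambda$, $t=\min(2y,1)$ and $k=\lfloor t\lambda\rfloor$. The normal tail estimate gives, uniformly in $v$,
$$
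\bar h(v)\ge m^{(t^2-1)/2-(t-y)_+^2-o(1)}=m^{-\Gamma(y)-o(1)}.
$$
$\blacksquare$

\medskip
The next proof bounds a truncated mean of $L_{\tau_g}(u)$ under the alternative. It is related to Ingster's truncated second moment method, but pairs the true distribution with a different prior.

\begin{theorem}\label{the:lower}
Fix $\alpha\in(0,1)$, $\gamma>0$ and $0<\rho<\rho(\beta,\gamma)$, and let $r=\lfloor\exp(m^\gamma)\rfloor$. For the sparse distribution $\pi$,
$$
\limsup_{m\to\infty}\ \sup_{g\in\mathcal G_r}P_\pi(\tau_g\le N_\rho)\le\alpha.
$$
\end{theorem}
\textbf{Proof:}
Write $N=N_\rho=O(\log m)$, $\tau=\tau_g$, $A=\sqrt\rho$ and $a=A\lambda$. For $n\le N$ put $a_n=\delta\sqrt n\le a$. Let $x=2m^\gamma$ and $s=C_0x$. All estimates below are uniform in $g$ and hold for large $m$.

\medskip
\emph{Step 1: an inequality in one dimension.} The function
$$
y\mapsto-\beta+2Ay-(y-\xi)_+^2+\min(\gamma,\Gamma(y))
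$$
equals $2y(A-f(y))$ for $y>0$, which is negative by Lemma \ref{lem:var}. It is also negative at $0$, is continuous, and tends to $-\infty$. By compactness there are $\xi'>\xi$ and $\kappa\in(0,\beta-1/2)$ such that
\begin{equation}\label{eq:slack}
-\beta+2Ay-(y-\xi')_+^2\le-\min(\gamma,\Gamma(y))-2\kappa\qquad(y\ge0).
\end{equation}
Let $K=m^\kappa$ and
$$
J(v)=p\,(\cosh(av)-1)\,P(|v+G|\le\xi'\lambda).
$$
We claim that
\begin{equation}\label{eq:key}
KJ(v)\le\bar h(v)+(|v|-1)_+^2/s\qquad(v\in\mathbb R).
\end{equation}
Put $y=|v|/\lambda$. From $\cosh t-1\le\min(t^2,1)e^{|t|}$ we get, uniformly in $v$,
$$
J(v)\le m^{-\beta+2Ay-(y-\xi')_+^2+o(1)}\min(v^2,1).
$$
If $|v|\le2$, the exponent is $-\beta+o(1)$, so $KJ\le\bar h$ by Lemma \ref{lem:pen} and $\kappa<\beta-1/2$. If $\Gamma(y)\le\gamma$, then $KJ\le\bar h$ by (\ref{eq:slack}) and Lemma \ref{lem:pen}. In the remaining case $|v|>2$, and (\ref{eq:slack}) gives $KJ\le m^{-\gamma-\kappa+o(1)}\le1/s$. This proves (\ref{eq:key}).

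\medskip
\emph{Step 2: a likely event.} Work with the joint law of $\theta$ and the data, and write $S_n=n\theta+\sqrt n\,G_n$. Then $G_n\sim N(0,I_m)$ is independent of $\theta$. Define
$$
H_n=\{|G_{n,i}|\le\xi'\lambda\text{ for all }i\text{ with }\theta_i\ne0\},\qquad D_n=\prod_i\big(1-h(G_{n,i})\big).
$$
Let $\Omega$ be the event that, for every $n\le N$,
$$
H_n\text{ occurs},\qquad D_n\ge e^{-K^{1/4}},\qquad\int_{F(\sqrt nu)^2>s}L_n(u)\,g(du)\le e^{-x}.
$$
For a given $n$, the first condition fails with probability at most $m^{\xi^2-\xi'^2}$. Since $|\log(1-t)+t|\le t^2$ for $|t|\le1/2$, we have $E|\log D_n|\le2$, so the second fails with probability at most $2K^{-1/4}$.

For the third, apply Theorem \ref{the:reach} to $Z=S_n/\sqrt n$ and to each component of $g$ scaled by $\sqrt n$. Its hypotheses hold because $\rho<\rho_B<\beta$ and $\beta>1/2$. The failure probability is at most $5re^{-x}\le5e^{-m^\gamma}$. Summing over $n$ gives $P(\Omega)\to1$.

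Let $I(u)=\{n\le N:F(\sqrt nu)^2\le s\}$. By the definitions of $\tau$ and $\Omega$,
\begin{equation}\label{eq:reduce}
(\alpha^{-1}-e^{-x})\,P(\tau\le N,\ \Omega)\le\int\sum_{n\in I(u)}E[L_n(u);\ \tau=n,\ \Omega]\ g(du).
\end{equation}
It remains to bound the sum by $1+o(1)$, uniformly in $u$.

\medskip
\emph{Step 3: a single vector $u$.} Fix $u$ and $n\in I(u)$, and put $v=\sqrt n\,u$. Factor
$$
L_n(u)=L_n^0\,e^Y,\qquad L_n^0=e^{\langle u,S_n-n\theta\rangle-n|u|^2/2},\qquad Y=n\langle u,\theta\rangle.
$$
The process $L^0$ is a mean one martingale in the filtration generated by $\theta$ and the data. Hence
\begin{equation}\label{eq:mart}
\sum_{n\le N}E[L_n^0;\ \tau=n]\le1.
\end{equation}
Let $\tilde E$ denote expectation after reweighting by $L_n^0$. Under it, $G_n\sim N(v,I_m)$ is independent of $\theta\sim\pi$. Put $J_n=\sum_iJ(v_i)$.

Suppose first that $J_n\le K^{-1/2}$. With $t_i=P(|v_i+G|\le\xi'\lambda)$, independence and the symmetry of the signs give
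\begin{align*}
\tilde E[\cosh Y-1;\ H_n]&=\prod_i\big(1-p+pt_i\cosh(a_nv_i)\big)-\prod_i(1-p+pt_i)\\
&\le\prod_i(1+J(v_i))-1\le2K^{-1/2}.
\end{align*}
The first inequality follows by expanding the product, since $1-p+pt_i\le1$. We also have $e^{|Y|}-1\le2(\cosh Y-1)+\sqrt{2(\cosh Y-1)}$. By Jensen's inequality, $\tilde E[e^{|Y|}-1;\ H_n]\le6K^{-1/4}$. Therefore
\begin{equation}\label{eq:small}
E[L_n(u);\ \tau=n,\ \Omega]\le E[L_n^0;\ \tau=n]+6K^{-1/4}.
\end{equation}

Suppose next that $J_n>K^{-1/2}$. Using $|h|\le1/2$, then (\ref{eq:key}) and $F(v)^2\le s$,
\begin{align*}
\tilde E[e^YD_n;\ H_n]
&=\prod_iE\Big[\big(1-h(v_i+G)\big)\big(1-p+p\cosh(a_nv_i)\one\{|v_i+G|\le\xi'\lambda\}\big)\Big]\\
&\le\prod_i\big(1-\bar h(v_i)+\tfrac32J(v_i)\big)\\
&\le\exp\big(1-(K-\tfrac32)J_n\big).
\end{align*}
Since $\one_\Omega\le e^{K^{1/4}}D_n\one_{H_n}$, it follows that
\begin{equation}\label{eq:large}
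E[L_n(u);\ \tau=n,\ \Omega]\le\exp\big(K^{1/4}+1-(K-\tfrac32)K^{-1/2}\big)\le K^{-1/4}.
\end{equation}
By (\ref{eq:mart}), (\ref{eq:small}) and (\ref{eq:large}), the sum in (\ref{eq:reduce}) is at most $1+6NK^{-1/4}=1+o(1)$.
$\blacksquare$

\subsection{A Prior That Attains the Boundary}

The boundary can be attained with point masses alone, and without knowing the sparsity, the effect size or the baseline.

\begin{theorem}\label{the:upper}
Fix $\gamma>0$. For all large $m$ there is a contrast prior $g$ with at most $\exp(m^\gamma)$ atoms, depending only on $m$ and $\gamma$, with the following property. For all fixed $\alpha\in(0,1)$, $\delta>0$, $\beta\in(1/2,1)$ and $\rho>\rho(\beta,\gamma)$, the sparse distribution $\pi$ satisfies
$$
P_\pi(\tau_g\le N_\rho)\to1.
$$
\end{theorem}
\textbf{Proof:}
Let $k=\lfloor m^{\min(\gamma,1/2)}/\lambda^4\rfloor$. Let $\nu_0$ be uniform on the $2m$ vectors that have one coordinate equal to $\pm\lambda$ and the others zero. Enumerate the rational pairs $(y,\eta)\in(0,1)^2$. For the $j$th pair, take independent coordinates that equal $\pm y\lambda$ with probability $m^{\eta-1}/2$ each and are zero otherwise. Let $\nu_j$ be this law conditioned on having at most $k$ nonzero coordinates.

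For $0\le j\le m$ and $1\le n\le m$, take the image of $\nu_j$ under $v\mapsto\Pi v/\sqrt n$. Let $g$ be the mixture of these images with weights proportional to $2^{-j}n^{-2}$. For large $m$ it has at most $m(m+1)(2m+1)^k\le\exp(m^\gamma)$ atoms.

We are free to decrease $\rho$ toward $\rho(\beta,\gamma)$. Put $n=N_\rho$, $A=\sqrt\rho$ and $a=\delta\sqrt n=(A+o(1))\lambda$. Write $Z=S_n/\sqrt n$, so that $Z_i=\sqrt n\,\theta_i+G_i$ with independent standard normal $G_i$. Every atom $v$ of every $\nu_j$ satisfies
$$
\langle\Pi v,Z\rangle-|\Pi v|^2/2\ge\langle v,Z\rangle-|v|^2/2-k\lambda|\bar Z|,
$$
where $\bar Z$ is the average of the $Z_i$. As $E\bar Z^2=O(1/m)$, the last term tends to zero in probability. For fixed $j$, the weight of the pair $(j,n)$ is at least a constant times $(\log m)^{-2}$. It is therefore enough to find fixed $j$ and $c>0$ such that, with probability tending to one,
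$$
\ell_j:=\int e^{\langle v,Z\rangle-|v|^2/2}\,\nu_j(dv)\ge m^c.
$$
We shall use the following fact. For fixed $t\in(0,\xi)$, with probability tending to one,
\begin{equation}\label{eq:count}
\#\{i:\theta_i=\delta,\ G_i\ge t\lambda\}\ge m^{\xi^2-t^2-o(1)}.
\end{equation}
This holds because the count is binomial with a diverging mean of that order.

\medskip
\emph{Case 1: $\rho(\beta,\gamma)=\rho_B$.} Here $A+\xi>1$. By (\ref{eq:count}), there is $c>0$ such that $\max_iZ_i\ge(1+c)\lambda$ with probability tending to one. Then $\ell_0\ge(2m)^{-1}e^{(1/2+c)\lambda^2}=m^{2c}/2$.

\medskip
\emph{Case 2: $\rho(\beta,\gamma)<\rho_B$.} Take $y<\xi$ from Lemma \ref{lem:var}. After decreasing $\rho$ we have $\beta-\Gamma(y)<2Ay<\beta$. Increase $y$ slightly to make it rational, keeping these inequalities and $y<\xi$. Choose a rational $\eta$ with
$$
0<\beta-2Ay<\eta<\Gamma(y)\le\min(\gamma,1/2),
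$$
and let $j$ be the index of $(y,\eta)$. Put $b=y\lambda$, $p'=m^{\eta-1}$ and $W(z)=p'\cosh(bz)e^{-b^2/2}$. Without the conditioning, $\ell_j$ would equal
$$
R=\prod_i\big(1-p'+W(Z_i)\big).
$$

Consider first the arms with $\theta_i=0$. The variable $U=W(G)-p'$ is centered and is at least $-1/2$. With $t=\min(2,1/y)\in(1,2]$, convexity gives
$$
mE\min(|U|,U^2)\le mE|U|^t\le4m\,p'^{\,t}e^{t(t-1)b^2/2}=4m^{t(\eta-\Gamma(y))}\to0.
$$
Truncating at $1$ shows that a sum of at most $m$ independent copies of $U$ tends to zero in probability. Moreover $0\le U-\log(1+U)\le\min(|U|,U^2)$. These arms therefore contribute $o_P(1)$ to $\log R$.

Each arm with $\theta_i\ne0$ contributes at least $-2p'+\frac12\min(1,W(Z_i))$. The terms $2p'$ have expected total $2m^{\eta-\beta}\to0$. If $\theta_i=\delta$ and $G_i\ge b$, then
$$
W(Z_i)\ge\tfrac12p'e^{ab+b^2/2}=m^{\eta-1+2Ay+y^2-o(1)}.
$$
By (\ref{eq:count}) with $t=y$, with probability tending to one,
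$$
\log R\ge m^{\min(\xi^2-y^2,\ \eta-\beta+2Ay)-o(1)}.
$$
Both entries of the minimum are positive.

Finally we restore the conditioning. The share of $R$ that comes from vectors with more than $k$ nonzero coordinates is their posterior probability under the unconditioned prior. By Markov's inequality it is at most
$$
\frac1k\sum_i\frac{W(Z_i)}{1-p'+W(Z_i)}\le\frac2k\sum_iW(Z_i).
$$
The right side has mean $2k^{-1}m^\eta(1-p+p\cosh(ab))$. This tends to zero, because $2Ay<\beta$ and $\eta<\min(\gamma,1/2)$. Renormalizing the remaining prior mass only increases the integral, so $\ell_j\ge R/2$ with probability tending to one.
$\blacksquare$

\begin{corollary}
In the sparse model, let $1/2<\beta<3/4$. Normal mixtures with at most $\exp(m^\gamma)$ components can improve on the Bonferroni boundary if and only if $\gamma>(1-\sqrt{1-\beta})^2$. They can attain the optimal boundary $\beta-1/2$ if and only if $\gamma\ge1-\beta$.
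\end{corollary}

This follows from Theorems \ref{the:lower} and \ref{the:upper} and the strict monotonicity in the proof of Lemma \ref{lem:var}. In particular, a number of components that is polynomial in $m$ loses the full factor $\rho_B/(\beta-1/2)$, which is unbounded as $\beta\downarrow1/2$.

\section{Discussion}

Normal mixtures can approximate any prior in a fixed dimension, and our results do not count against their use with a handful of arms. They show that the required number of components grows faster than any polynomial in the number of arms, even for independent sparse effects. The difficulty lies in this particular closed form. When the baseline is known, the product $R$ in the proof of Theorem \ref{the:upper} attains the optimal boundary for $\beta<3/4$ with a suitable $(y,\eta)$, and it takes only $O(m)$ operations to evaluate.

The proof also indicates how to spend a limited budget. For $\rho_B<\gamma<1-\beta$, the boundary is attained by a prior that predicts fewer affected arms, with larger effects, than are really present.

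We have assumed normal outcomes, known variance and equal allocation, and the sparse boundary is a limit as $m\to\infty$. The lower bounds use the threshold $1/\alpha$ that defines the mSPRT. They make no claim about a mixture statistic whose threshold is recalibrated for a finite horizon. Extending the boundary to estimated variances and binary outcomes remains open.

\end{document}
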